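\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf
Necessity of Spiking and Optimal Sensitivity\\ in Decision-Making under Bounded Model Error
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spiking Nonlinear Opinion Dynamics (S-NOD) was designed to make decisions that are robust and yet easy to reverse. Here, we show that spiking is necessary for this combination and determine its limits. We consider bounded, Lipschitz, two-option models with any number of opinion variables and $m$ recovery variables, subject to worst-case time-varying errors of size $\eta$ that preserve neutrality. We require that evidence of size $\beta$, applied at the moment of a decision and then held, eventually governs the decisions. We prove that if $\beta\ll\eta$ the opinion must spike: under constant evidence it alternates forever between full strength and size $O(\beta/\eta)$. For $m\geq1$, small $\eta$, large response time $T$, and suitable fixed bounds on the model class, the smallest attainable $\beta$ is $\exp(-\Theta(\min\{T,\eta^{-m}\}))$. For $m=0$ it is at least of order $\eta^3$. In its self-sustained spiking regime and with a tuned recovery rate, S-NOD attains the limit for $m=1$ up to the constant in the exponent.
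\end{abstract}

\section{Introduction}
An autonomous agent should hold a decision despite imperfections in its own components, and should abandon it when the evidence changes. These demands compete, because the positive feedback that protects a decision from model error also protects it from new evidence.

Nonlinear Opinion Dynamics (NOD)~\cite{BFL,LBF} forms decisions through a pitchfork bifurcation. Cathcart et al.~\cite{CBFL} showed that its range of multistability widens as the positive feedback grows, so that an agent can become stuck. They introduced S-NOD, in which a slow recovery variable terminates each decision. Belaustegui, Franci and Leonard~\cite{source} located the bifurcations at which S-NOD starts to spike and proposed it as a control block in which robustness is traded against responsiveness. They observed, without an estimate, that above the critical basal sensitivity weak evidence can reverse the direction of the spikes. This leaves open whether spikes are needed, what the best trade-off is, and how close S-NOD comes to it.

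The first of these questions bears on spiking control in general~\cite{Sep}. Recent work characterizes the thresholds and sensitivity of given excitable models~\cite{FS,BFFF} and proves that particular spiking controllers stabilize a plant~\cite{PPSH,FPHF}. Those results concern chosen architectures. Our questions call for bounds that hold across all architectures.

Here, we prove such bounds for bounded Lipschitz models with $m$ recovery variables and time-varying, neutrality-preserving errors of size $\eta$. Let $\beta_m(\eta,T)$ be the weakest evidence that such a model can be guaranteed to follow within time $T$, when the evidence is applied at the moment of a decision. For $m\geq1$, small $\eta$, large $T$, and suitable fixed class constants, our main result is
\begin{equation}\label{eq:law}
\log\frac{1}{\beta_m(\eta,T)}=\Theta\big(\min\{T,\eta^{-m}\}\big).
\end{equation}
In contrast, a model whose opinion settles at a steady value needs evidence at least of order $\eta$, in any dimension. Section~\ref{sec:model} defines the model class. In Section~\ref{sec:spike}, we prove that spiking is necessary. In Section~\ref{sec:limit}, we prove that no model does better than~\eqref{eq:law}. In Section~\ref{sec:snod}, we prove the matching guarantee for S-NOD. In Section~\ref{sec:tradeoff}, we treat $m\geq2$ and assemble~\eqref{eq:law}.

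Several ingredients have precedents. Alternating decay and growth to obtain exponential gain is the principle of the superregenerative receiver~\cite{Arm} and of the clocked latch~\cite{RW}. Slow passage through a pitchfork is known to bring solutions exponentially close to the symmetric state~\cite{BK} and to amplify a weak bias~\cite{KN}. Our use of errors to build trajectories follows the theory of pseudo-orbits~\cite{Con}, and shortening a pseudo-orbit by counting cells is a standard device, see, e.g.,~\cite{RiW}. To our knowledge, the necessity theorem, the law~\eqref{eq:law}, and the optimality of S-NOD are new.

\section{Uncertain Opinion Dynamics and Agility}\label{sec:model}

The S-NOD equations~\cite{CBFL,source} are
\begin{align}\label{eq:snod}
\dot z&=-dz+\tanh\big(az(kz^2+\mu_0-s)+b\big),\\
\dot s&=\varepsilon(k_sz^4-s),\notag
\end{align}
with opinion $z$, recovery state $s$, input (evidence) $b$, and positive parameters. We compare~\eqref{eq:snod} with all models of the form
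\begin{align}\label{eq:gen}
\dot z&=\big(A(x)+\Delta(t)\big)z+b\,B(x,b),\\
\dot s&=g(x)+w(t)+b\,G(x,b).\notag
\end{align}
The state is $x=(z,s)\in\R^p\times\R^m$, with $p\geq1$ and $m\geq0$. The input $b(t)\in[-1,1]$ is scalar, and the output $y$ is the first coordinate of $z$. The matrix $\Delta$ and the vector $w$ are the model \emph{errors}. Norms are Euclidean.

Fix constants $L,R\geq1$ and $\theta\in(0,1]$. We assume that $A$ and $g$ are $L$-Lipschitz, that $B$ and $G$ are locally Lipschitz, and that $\|A\|,|B|,|G|\leq L$. A time at which $|y|\geq\theta$ is a \emph{decision time}, and the sign of $y$ is the chosen option. Each model comes with one initial state, at which $|y|\geq\theta$.

\begin{remark}\label{rem:class}
Call a system $\dot x=f(x,b)$ \emph{symmetric} if it is invariant under the exchange of options $(z,s,b)\mapsto(-z,s,-b)$. Then $\dot z=0$ when $z=0$ and $b=0$. By Hadamard's lemma, every $C^2$ symmetric system has the form~\eqref{eq:gen} and satisfies our bounds on the ball $|x|\leq R$ for some $L$. Composing $A,B,g,G$ with the projection onto that ball makes the bounds global without changing solutions inside it. The class thus contains NOD, S-NOD, and networks of either. The recovery variables are simply those unaffected by exchanging the options, and they need not be slow. We assume symmetry only where stated.
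\end{remark}

The error in the opinion equation is multiplicative because an additive error there could not be distinguished from evidence. In~\eqref{eq:snod}, small variations of any of the parameters produce errors of the form in~\eqref{eq:gen}.

Given $\beta\in(0,1]$ and $\eta\in[0,1]$, a \emph{run} is a solution of~\eqref{eq:gen} on $[0,\infty)$ from the initial state, with measurable input and errors satisfying $|b|\leq\beta$ and $\|\Delta\|,|w|\leq\eta$.

\begin{definition}\label{def:agile}
A model is \emph{$(\beta,\eta)$-agile} if every run stays in $|x|<R$ and has the following property. If $t_0$ is a decision time, $\sigma\in\{-1,1\}$, and $b=\sigma\beta$ on $[t_0,\infty)$, then
\begin{enumerate}[(a)]
\item $\sigma y\geq\theta$ at arbitrarily late times, and
\item $\sigma y\geq-\theta/2$ at all sufficiently late times.
\end{enumerate}
It has \emph{latency} $T$ if, in addition, $\sigma y\geq\theta$ somewhere in every closed interval of length $T$ in $[t_0,\infty)$, and $\sigma y\geq-\theta/2$ on $[t_0+T,\infty)$.
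\end{definition}

The definition allows both steady and spiking outputs. It tests the model only on evidence that changes at a decision time, so our lower bounds also apply under any stricter requirement. Prop.~\ref{prop:hes} shows that this restriction cannot be dropped for symmetric planar models when $\beta\ll\eta^2$.

\section{Spiking from robust agility}\label{sec:spike}

The main result of this section, Thm.~\ref{thm:spike}, shows that an agile model with $\beta\ll\eta$ must keep returning to neutrality. The reason is that, away from neutrality, model error can imitate a reversal of the evidence. For $\eta>0$ set
\[
\kappa:=\eta/8,\qquad \rho:=L\beta/\kappa=8L\beta/\eta .
\]
Call an absolutely continuous curve $x(t)$ \emph{blind} if, almost everywhere,
\begin{equation}\label{eq:blind}
|z|\geq\rho,\quad |\dot z-A(x)z|\leq4\kappa|z|,\quad |\dot s-g(x)|\leq4\kappa .
\end{equation}

\begin{lemma}\label{lem:blind}
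Assume $\eta>0$ and $\rho\leq1$.
\begin{enumerate}[(i)]
\item An error-free solution with $|b|\leq\beta$ is blind while $|z|\geq\rho$. Every blind curve has $|\dot z|\leq2L|z|$.
\item For any input with $|b|\leq\beta$, a blind curve solves~\eqref{eq:gen} with errors of size at most $\eta$.
\item In a $(\beta,\eta)$-agile model, no run is blind on a half-line that starts at a decision time.
\end{enumerate}
\end{lemma}
\begin{proof}
The input terms satisfy $|bB|,|bG|\leq L\beta=\kappa\rho\leq\kappa$. This and $L+4\kappa\leq2L$ give (i). For (ii), take
\[
\Delta=(\dot z-Az-bB)z^\top/|z|^2,\qquad w=\dot s-g-bG .
\]
Both have norm at most $5\kappa\leq\eta$. For (iii), by (ii) the same curve would be a run with $b=\beta$ on the half-line and also a run with $b=-\beta$ there. Property (a) for the first gives $y\geq\theta$ at arbitrarily late times. Property (b) for the second gives $y\leq\theta/2$ at all late times, a contradiction.
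\end{proof}

\begin{theorem}[Necessity of Spiking]\label{thm:spike}\ \\
Let a model be $(\beta,\eta)$-agile with $\eta>0$ and $\rho<\theta$. Consider a run with input $\sigma\beta$ and no errors from a decision time $t_0$ onward. Then each of $\sigma y\geq\theta$ and $|z|<\rho$ holds at arbitrarily late times. After $t_0$, two decision times separated by a visit to $|z|<\rho$ are at least $L^{-1}\log(\theta/\rho)$ apart. If the latency is $T$, such a visit follows within time $T$ of every decision time $t_1\geq t_0+T$.
\end{theorem}
\begin{proof}
Decisions recur by (a). If $|z|\geq\rho$ at all late times, the run is blind from some decision time onward, contradicting Lemma~\ref{lem:blind}(iii). By Lemma~\ref{lem:blind}(i), passing between $|z|=\rho$ and $|z|=\theta$ in either direction takes time at least $(2L)^{-1}\log(\theta/\rho)$. This gives the separation.

Finally, suppose $|z|\geq\rho$ on $[t_1,t_1+T]$. By Lemma~\ref{lem:blind}(ii), the curve up to time $t_1+T$ also begins a run with input $-\sigma\beta$ on $[t_1,\infty)$. Hence $\sigma y\leq-\theta$ somewhere in $[t_1,t_1+T]$. But the original run has $\sigma y\geq-\theta/2$ there.
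\end{proof}

This alternation is what we mean by spiking. In particular, if the output converges under constant evidence, then $\beta\geq\theta\eta/(8L)$, whatever the dimension and the latency.

\begin{remark}
A smooth time-invariant error is enough to trap a steady decision. Let $f$ be smooth and symmetric, and let a solution with $b=\beta$ keep $y\geq\theta'>0$. Choose a smooth odd $\chi$ equal to $1$ on $[1,\infty)$, and add
\[
\chi(y/\theta')\,\big(f(x,\beta)-f(x,-\beta)\big)
\]
to $f$. This term preserves symmetry. For fixed $f$ and $\theta'$, it and each of its derivatives are $O(\beta)$ on bounded sets. The same curve now solves the perturbed system with $b=-\beta$.
\end{remark}

A perfectly known model is not subject to Thm.~\ref{thm:spike}. The next proposition shows that in this case steady decisions are still slow to reverse. Let $n=p+m$.

\begin{proposition}\label{prop:exact}
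Let a model be $(\beta,0)$-agile with latency $T\geq1$. Assume its vector field $f(x,b)$ is $C^2$ for $|x|\leq R$, $|b|\leq\beta$, with first and second derivatives bounded by $K\geq1$. Suppose the run with $b\equiv\beta$ converges to an orbit of period $P\geq1$ with no Floquet multiplier outside the closed unit disk. A stable equilibrium is included, with $P=1$. Then
\[
\beta\geq\frac{\theta}{8Q^2},\qquad Q:=KT(3T)^{n-1}e^{nKP}.
\]
\end{proposition}
\begin{proof}
Take decision times tending to infinity along which the state converges, and let $\bar x(t)$ be the periodic solution starting at the limit. By (b), $y\geq-\theta/2$ along $\bar x$. Reverse the input at each of these times and pass to the limit. The solution $x(t)$ from $\bar x(0)$ with $b=-\beta$ then stays in $|x|\leq R$ and reaches $y\leq-\theta$ by time $T$. So $\xi:=x-\bar x$ reaches norm $\theta/2$ by time $T$.

Write a monodromy matrix in Schur form $D+U$, with $D$ diagonal and $U$ strictly upper triangular. Then $\|D\|\leq1$ and $\|U\|\leq2e^{KP}$. Products containing $n$ or more factors $U$ vanish, so for $0\leq j\leq T$,
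\[
\|(D+U)^j\|\leq\sum_{i<n}\binom ji\|U\|^i\leq(3Te^{KP})^{n-1}.
\]
The transition matrix along $\bar x$ over any time at most $T$ thus has norm at most $Q/(KT)$. The remainder in the linearized equation for $\xi$ is at most $2K\beta+K|\xi|^2$. Variation of constants gives $|\xi(t)|\leq Q(2\beta+\max_{[0,t]}|\xi|^2)$ for $t\leq T$. At the first time that $|\xi|=\theta/(2Q)$, this yields $\theta/(4Q)\leq2Q\beta$.
\end{proof}

For fixed $n$, $K$ and $\theta$, a stable steady decision therefore has latency at least of order $\beta^{-1/(2n)}$. We will see that S-NOD achieves $O(\log(1/\beta))$.

\section{Limits on sensitivity with $m$ recovery variables}\label{sec:limit}

We now show that spiking does not give unlimited sensitivity. The main result is Thm.~\ref{thm:limit}, and the two lemmas are preliminary to it. To register evidence $\beta$, the opinion must fall below $\rho$, which takes a long time when $\rho$ is small. We construct errors that hurry the recovery variables through this period and then make the opinion grow again, so that it never falls that far.

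Let $\eta>0$ and set
\[
r:=\theta\kappa/L,\qquad N:=(1+64LR/\eta)^m .
\]
By the usual volume bound, the ball $|s|\leq R$ in $\R^m$ can be partitioned into at most $N$ cells of diameter at most $h:=\kappa/(2L)$.

\begin{lemma}\label{lem:short}
Let $\gamma:[0,\tau]\to\{|s|\leq R\}$ be absolutely continuous with $|\dot\gamma-g(0,\gamma)|\leq2\kappa$. Then there is a curve $\tilde\gamma$ with the same endpoints, of duration at most $N+1$, with $|\dot{\tilde\gamma}-g(0,\tilde\gamma)|\leq3\kappa$.
\end{lemma}
\begin{proof}
Let $J=\lfloor\tau\rfloor$ and start with $i=0$. While $i<J$, let $j$ be the largest integer in $[i,J-1]$ such that $\gamma(j)$ lies in the cell of $\gamma(i)$. Append the piece
\[
t\mapsto\gamma(j+t)+(1-t)\big(\gamma(i)-\gamma(j)\big),\quad t\in[0,1],
\]
and replace $i$ by $j+1$. This piece joins $\gamma(i)$ to $\gamma(j+1)$, and its velocity differs from $g(0,\cdot)$ by at most $2\kappa+h+Lh\leq3\kappa$. No cell is used twice, so there are at most $N$ pieces. Finish with $\gamma$ restricted to $[J,\tau]$.
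\end{proof}

After a shortcut, $z$ may point in a direction that does not grow. Counting cells for this direction as well would make the bound depend on $p$. We avoid this by using the adjoint equation.

\begin{lemma}\label{lem:bypass}
Let a model be $(\beta,\eta)$-agile, and suppose
\begin{equation}\label{eq:small}
\rho<\tfrac12\kappa r e^{-L(N+5)} .
\end{equation}
If a run with input $\beta$ so far reaches a state with $|z|=r/2$, then a blind curve leads from that state to $|z|=r$ in finite time.
\end{lemma}
\begin{proof}
Continue the run with $b=\beta$ and no errors. Denote the continuation by $(\zeta(t),\gamma(t))$, $t\geq0$. The whole run starts at a decision time and has constant input, so (a) applies. Since $r<\theta$, there is a first time $\tau$ with $|\zeta(\tau)|=r$. If $|\zeta|\geq\rho$ on $[0,\tau]$, the continuation is the required curve.

Otherwise let $t_1<\tau$ be the last time with $|\zeta|=\rho$. On $[t_1,\tau]$ we have $\dot\zeta=M(t)\zeta$, where
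\[
M:=A(\zeta,\gamma)+\beta B\zeta^\top/|\zeta|^2,\qquad \|M\|\leq L+\kappa .
\]
Since $Lr\leq\kappa$, on this interval every $z$ with $|z|\leq r$ satisfies
\begin{equation}\label{eq:close}
\|M-A(z,\gamma)\|\leq3\kappa,\qquad|\dot\gamma-g(z,\gamma)|\leq3\kappa .
\end{equation}
Let $\psi$ solve $\dot\psi=-M^\top\psi$ with $\psi(\tau)=\zeta(\tau)/r^2$. Then $\psi^\top\zeta\equiv1$, so $|\psi(t_1)|\geq1/\rho$, while $|\psi(\tau)|=1/r$. Let $|\psi|$ attain its maximum $\Psi\geq1/\rho$ over $[t_1,\tau]$ at $t_2$. As $\|M\|\leq2L$ and $r/\rho>e^{2L}$, we have $\tau>t_2+1$. We build the curve in two stages, stopping as soon as $|z|=r$.

\emph{Shortcut.} On $[0,t_2]$ we have $|\dot\gamma-g(0,\gamma)|\leq Lr+L\beta\leq2\kappa$. Let $s$ follow the curve from $\gamma(0)$ to $\gamma(t_2)$ given by Lemma~\ref{lem:short}, and let $z$ solve $\dot z=A(z,s)z$ from $\zeta(0)$. Throughout this stage,
\[
|z|\geq r_1:=\tfrac12re^{-L(N+1)}>\rho .
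\]
While $|z|\leq r$ we also have $|\dot s-g(z,s)|\leq3\kappa+Lr\leq4\kappa$. So this stage is blind.

\emph{Growth.} If we have not stopped, relabel the present time as $t_2$. Replacing $\psi$ by $-\psi$ if needed, assume $\psi(t_2)^\top z(t_2)\geq0$. On $[t_2,\tau]$ let $s=\gamma$ and
\[
\dot z=Mz+\kappa|z|\,\psi/|\psi| .
\]
Then $|\dot z|\leq2L|z|$ and $\frac{d}{dt}(\psi^\top z)=\kappa|z||\psi|\geq0$. On $[t_2,t_2+1]$ we have $|z|\geq r_1e^{-2L}>\rho$ and $|\psi|\geq\Psi e^{-2L}$. For $t\in[t_2+1,\tau]$, \eqref{eq:small} therefore gives
\[
|\psi(t)||z(t)|\geq\psi(t)^\top z(t)\geq\kappa r_1e^{-4L}\Psi>\rho\Psi .
\]
Since $|\psi|\leq\Psi$, we get $|z|>\rho$ throughout. Also $|z(\tau)|>r\rho\Psi\geq r$, so $|z|$ reaches $r$. Until it does, the curve is blind by~\eqref{eq:close}.
\end{proof}

\begin{theorem}[Limits on Sensitivity]\label{thm:limit}\ \\
Every $(\beta,\eta)$-agile model with $\eta>0$, $m\geq0$ recovery variables, and any number of opinion variables satisfies
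\begin{equation}\label{eq:floor}
\beta\geq\frac{\theta\eta^3}{1024L^2}\,
\exp\Big(-L\big(1+\tfrac{64LR}{\eta}\big)^m-5L\Big).
\end{equation}
If it has latency $T$, then also
\begin{equation}\label{eq:time}
\beta\geq\tfrac{\theta}{4}\,e^{-2L(R+2)T}.
\end{equation}
\end{theorem}
\begin{proof}
The failure of~\eqref{eq:floor} is equivalent to~\eqref{eq:small}, which implies $\rho<r/2<1$. Suppose it fails. From the initial state, follow the error-free dynamics with $b=\beta$ until $|z|=r/2$, if this ever happens. Then follow the curve of Lemma~\ref{lem:bypass} to $|z|=r$, and repeat. At each step the curve built so far is blind. By Lemma~\ref{lem:blind}(ii) it begins a run with input $\beta$, so Lemma~\ref{lem:bypass} applies again. Each passage from $r/2$ to $r$ lasts at least $(2L)^{-1}\log2$, so the construction covers $[0,\infty)$. We obtain a run that is blind from the decision time $0$ onward, contradicting Lemma~\ref{lem:blind}(iii).

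For~\eqref{eq:time}, the map $x\mapsto(A(x)z,g(x))$ is $\Lambda$-Lipschitz on $|x|\leq R$, with $\Lambda=L(R+2)$. By Gronwall's inequality, the error-free runs with $b\equiv\beta$ and $b\equiv-\beta$ differ by at most $(4L\beta/\Lambda)e^{\Lambda t}\leq2\beta e^{\Lambda t}$. At some $t\in[T,2T]$, the first has $y\geq\theta$ and the second has $y\leq\theta/2$.
\end{proof}

\begin{remark}
For $m=0$, \eqref{eq:floor} reads $\beta\geq c\eta^3$, with $c$ depending only on $L$ and $\theta$. With these constants fixed, no network of opinion variables alone reaches exponential sensitivity, however large it is and even if it oscillates.
\end{remark}

\section{Agility of S-NOD when $\mu_0>d/a$}\label{sec:snod}

We next prove that~\eqref{eq:snod} follows evidence of size $e^{-c/\varepsilon}$ within time $O(1/\varepsilon)$, despite errors of order $\varepsilon$ (Thm.~\ref{thm:snod}). With $\varphi:=az(kz^2+\mu_0-s)$, S-NOD has the form~\eqref{eq:gen} with $g=\varepsilon(k_sz^4-s)$, $G=0$, and
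\[
A=-d+\frac{\tanh\varphi}{z},\qquad B=\int_0^1\tanh'(\varphi+\nu b)\,d\nu .
\]
The function $A$ is smooth and even in $z$, and it is negative for $|z|\geq1/d$. For $|z|<1/d$ it has the sign of $F(z)-s$, where
\begin{align*}
F(z)&:=\mu_0+kz^2-\frac{\operatorname{artanh}(dz)}{az}\\
&=\mu_0-\frac da+\Big(k-\frac{d^3}{3a}\Big)z^2-\sum_{j\geq2}\frac{d^{2j+1}z^{2j}}{(2j+1)a}.
\end{align*}
Observe that $F$ is strictly concave as a function of $z^2$ and tends to $-\infty$ as $z\to1/d$. If $k>d^3/(3a)$, it thus increases strictly on $[0,z_f]$ to its maximum $s_f:=F(z_f)$, at a fold point $z_f\in(0,1/d)$. We assume
\begin{equation}\label{eq:H}
\mu_0>\frac da,\qquad k>\frac{d^3}{3a},\qquad k_sz_f^4>s_f .
\end{equation}
The last condition holds for all large $k_s$. The values $a=d=1$, $k=2.3$, $k_s=16$, $\mu_0=1.05$ used in~\cite{source} satisfy~\eqref{eq:H}, with $z_f\approx0.90$ and $s_f\approx1.28$.

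Fix $\theta\leq\min\{1,z_f\}$ and write $u:=|z|$. We consider solutions from $(z_f,0)$ with
\begin{equation}\label{eq:adm}
|b|\leq\delta,\qquad|\Delta|\leq\delta,\qquad|w|\leq\delta\varepsilon .
\end{equation}
All constants below, including $\delta$ and those in $O(\cdot)$, depend only on $a,d,k,k_s,\mu_0,\theta$. For $\delta<\min\{1,d/2\}$, the vector field points into the box $u\leq2/d$, $-1\leq s\leq1+16k_s/d^4$. We work in this box, where $|\dot s|=O(\varepsilon)$ and $B_0\leq B\leq1$ for some $B_0>0$.

Let $q_0:=F(0)/2>0$. By~\eqref{eq:H} we can choose $0<u_1<u_2<u_3<z_f$ with $u_2\leq\theta$, $k_su_2^4<q_0$ and $k_su_3^4>s_f$. Then choose levels $q_1,\dots,q_5$ with
\begin{gather*}
F(u_1)<q_1<q_2<F(u_2),\\
F(u_3)<q_3<q_4<s_f<q_5<k_su_3^4 .
\end{gather*}
Define the following compact subsets of the box:
\begin{align*}
\mathcal P&:=\{u_2\leq u\leq z_f,\ s\leq q_2\}\cup\{u=z_f,\ s\leq q_4\}\\
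&\qquad\cup\{u\leq u_2,\ s\leq q_0\},\\
\mathcal N&:=\{s\geq q_5\}\cup\{u\leq u_3,\ s\geq q_3\}\\
&\qquad\cup\{u=u_1,\ s\geq q_1\}.
\end{align*}
We have $A>0$ on $\mathcal P$ and $A<0$ on $\mathcal N$. By compactness there is $\alpha>0$ such that, for all small $\delta$,
\begin{gather}
A+\Delta\geq\alpha\ \text{ on }\mathcal P,\qquad A+\Delta\leq-\alpha\ \text{ on }\mathcal N,\label{eq:PN}\\
\dot s\geq\alpha\varepsilon\ \text{ if }u\geq u_3,\ s\leq q_5,\label{eq:up}\\
\dot s\leq-\alpha\varepsilon\ \text{ if }u\leq u_2,\ s\geq q_0.\label{eq:down}
\end{gather}
Fix such a $\delta\leq\alpha u_1/2$. At points with $u\geq u_1$, we then have $\dot u\geq\alpha u_1/2$ on $\mathcal P$ and $\dot u\leq-\alpha u_1/2$ on $\mathcal N$. The signs of $\dot u$ and $\dot s$ persist in neighborhoods of these sets, so the barrier arguments below are valid for measurable inputs and errors.

\begin{lemma}\label{lem:phases}
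There is $c_1>0$ such that, for small $\varepsilon$, every solution from $(z_f,0)$ satisfying~\eqref{eq:adm} cycles through three phases.
\begin{enumerate}[1)]
\item A \emph{spike} starts with $u_2\leq u\leq z_f$ and $s\leq q_1$, reaches $u=z_f$, and lasts $O(1/\varepsilon)$.
\item A \emph{quench} lasts $c_1/\varepsilon$. It has $u\leq u_3$ and $A+\Delta\leq-\alpha$ throughout, and $u\leq u_1$ in its second half.
\item A \emph{recovery} has $u<u_2$, and has $A+\Delta\geq\alpha$ except during an initial time $O(1/\varepsilon)$. It either lasts forever or ends at the start of a spike.
\end{enumerate}
\end{lemma}
\begin{proof}
The initial state qualifies as the start of a spike. From any such state, $s$ needs time at least of order $1/\varepsilon$ to reach $q_2$. So $u$ increases in $\mathcal P$ and reaches $z_f$ in time $O(1)$, with $s\leq q_2$. It cannot fall below $z_f$ while $s\leq q_4$, so by~\eqref{eq:up} $s$ reaches $q_4$ first. As long as $u\geq u_3$, \eqref{eq:up} keeps $s\geq q_4$, brings $s$ to $q_5$ in time $O(1/\varepsilon)$, and then keeps $s\geq q_5$. There the state is in $\mathcal N$ and $u$ decreases at a fixed rate. Hence $u$ falls to $u_3$ in time $O(1/\varepsilon)$. The spike ends when it first does so, and then $s\geq q_4$.

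Since $|\dot s|=O(\varepsilon)$, we have $s\geq q_3$ for a further time $c_1/\varepsilon$, for some $c_1>0$. During this quench the state stays in $\{u\leq u_3,\ s\geq q_3\}\subset\mathcal N$. So $u$ falls to $u_1$ in time $O(1)$ and remains at most $u_1$.

The recovery lasts until $u$ next equals $u_2$. The barrier $\{u=u_1,\ s\geq q_1\}$ keeps $u\leq u_1$ until $s$ first reaches $q_1$. From then on~\eqref{eq:down} keeps $s\leq q_1$, so if the recovery ends, a spike starts. If it has not ended after time $O(1/\varepsilon)$, then~\eqref{eq:down} gives $s\leq q_0$ for the rest of the phase, and the state is in $\mathcal P$.
\end{proof}

\begin{theorem}[Exponential Sensitivity of S-NOD]\label{thm:snod}\ \\
Assume~\eqref{eq:H} and $\theta\leq\min\{1,z_f\}$. There are $c,C>0$ such that the following holds for small $\varepsilon$ and every solution from $(z_f,0)$ satisfying~\eqref{eq:adm}. Suppose $|z(t_0)|\geq\theta$ and $\sigma b(t)\geq e^{-c/\varepsilon}$ for $t\geq t_0$. Then every spike that starts after $t_0$ has sign $\sigma$, $\sigma z>0$ on $[t_0+C/\varepsilon,\infty)$, and $\sigma z$ reaches $z_f$ in every interval of length $C/\varepsilon$ after $t_0$.

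In particular, S-NOD is $(\beta,\delta\varepsilon)$-agile with latency $C/\varepsilon$ for every $\beta\in[e^{-c/\varepsilon},\delta]$.
\end{theorem}
\begin{proof}
Let $c=\alpha c_1/4$, $\beta_0=e^{-c/\varepsilon}$, and $v=\sigma z$. For $t\geq t_0$,
\[
\dot v\geq(A+\Delta)v+B_0\beta_0 .
\]
So once $v\geq0$, it is positive at all later times.

Since $u(t_0)\geq u_2$, the time $t_0$ lies in a spike or in the first half of a quench. The second half of the quench in that cycle thus comes after $t_0$, and it ends by $t_0+O(1/\varepsilon)$. During it, $\dot v\geq\alpha|v|+B_0\beta_0$ while $v\leq0$. So $v$ becomes nonnegative within time
\[
\frac1\alpha\log\Big(1+\frac{\alpha u_3}{B_0\beta_0}\Big)\leq\frac{c_1}{4\varepsilon}+O(1)<\frac{c_1}{2\varepsilon}.
\]
Hence $v>0$ from the end of this quench onward.

In each later recovery, $\dot v\geq\alpha v+B_0\beta_0$ after time $O(1/\varepsilon)$. By the same logarithmic estimate, $v$ reaches $u_2$ within a further time $O(1/\varepsilon)$. So every cycle is completed in time $O(1/\varepsilon)$, and every later spike reaches $v=z_f$.
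\end{proof}

By Lemma~\ref{lem:phases}, a spike that has started is completed against opposing evidence of fixed size $\delta$. The next spike is nevertheless decided by exponentially small evidence.

If the evidence changes between decisions and is then held, we can apply Thm.~\ref{thm:snod} at the next decision time. It follows that at most one spike of the wrong sign starts after the change, but there is no bound on the wait for the next spike. We show that this hesitation is shared by all sensitive symmetric planar models. It is a form of the metastability studied in~\cite{Mar,Lam}.

\begin{proposition}\label{prop:hes}
Let a symmetric model with $p=m=1$ be $(\beta,\eta)$-agile, with $\beta\leq\theta\eta^2/(64L^2)$. Then some run has $b=\beta$ and $|y|<\theta$ at all late times.
\end{proposition}
\begin{proof}
The hypothesis says $\rho\leq r$. By (a), some run changes the sign of $z$, so it reaches $z=0$. Continue with $b=0$ and no errors. Then $z$ stays zero, and the bounded scalar $s$ converges to a zero of $g(0,\cdot)$. So the run reaches a state $(0,\bar s)$ with $|g(0,\bar s)|\leq\kappa$.

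Choose $\lambda$ with $|\lambda|\geq2\kappa$ and $|\lambda-A(0,\bar s)|\leq2\kappa$. While $|z|\leq\rho$, errors of size at most $3\kappa$ hold $s=\bar s$ and give
\[
\dot z=H_b(z):=\lambda z+bB(z,\bar s,b).
\]
Since $|\lambda|\rho>L\beta$, $H_\beta$ has a zero $\bar z\in(-\rho,\rho)$. Apply $b=\beta$ from $z=0$. If $z$ stays in $(-\rho,\rho)$, we are done. Otherwise it reaches one endpoint, and by symmetry the solution with $b=-\beta$ reaches the other. One of these two solutions passes through $\bar z$. Setting $b=\beta$ at that moment keeps $z=\bar z$ forever.
\end{proof}

\section{Tunability and the optimal trade-off}\label{sec:tradeoff}

Sections~\ref{sec:limit} and~\ref{sec:snod} give matching bounds for $m=1$ once $\varepsilon$ is tuned. For $m\geq2$, the proof of Lemma~\ref{lem:short} indicates what an optimal design must do: its recovery variables must pass through a fixed fraction of all the cells, in an order that errors cannot shorten. We build such dynamics first.

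\begin{lemma}\label{lem:clock}
Let $m\geq2$. There are $L_0,c_0,C_0>0$, depending only on $m$, such that for every integer $\ell\geq2$ there are an $L_0$-Lipschitz field $g$ on $\R^m$ and an initial state with the following property. If $\dot s=g(s)+w$ and $|w|\leq c_0/\ell$, then $s$ stays in $[-3,3]^m$. Moreover, every time interval of length $C_0\ell^m$ contains two subintervals of length $c_0\ell^m$, on which the first coordinate satisfies $s_1\leq-1$ and $s_1\geq1$ respectively.
\end{lemma}
\begin{proof}
Take a lattice path through all the points $\xi$ of $\{-2\ell,\dots,2\ell\}\times\{1,\dots,\ell\}^{m-1}$ that visits the layers of constant $\xi_1$ in order. For this, traverse one serpentine path of the layer alternately forward and backward. Close it up through the layers $\xi_1=\pm(2\ell+1)$ and the first coordinate axis. This gives a simple lattice cycle with $O(\ell^m)$ edges. Round every corner, within distance $1/4$ of its vertex, by a copy of one smooth arc. Let $\Gamma$ be the resulting smooth closed curve, $\mathbf t$ its unit tangent, and $\mathbf k$ its curvature vector.

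Up to translation, $\Gamma$ has finitely many local configurations, independently of $\ell$. So there is $\varrho\in(0,1/4)$, depending only on $m$, such that $\varrho|\mathbf k|\leq1/2$ and the nearest-point projection $\pi$ onto $\Gamma$ is smooth, with uniformly bounded derivative, within distance $2\varrho$ of $\Gamma$. There define
\[
V(\xi):=\mathbf t(\pi(\xi))+\pi(\xi)-\xi .
\]
This field and its derivative are uniformly bounded. It is therefore Lipschitz on the $\varrho$-neighborhood of $\Gamma$, with a constant independent of $\ell$. Extend it from that neighborhood to $\R^m$, coordinate by coordinate, preserving the Lipschitz constants.

Let $\dot\xi=V(\xi)+\omega$, with $\xi(0)\in\Gamma$ and $|\omega|\leq\varrho/2$. The distance $D$ to $\Gamma$ satisfies $\dot D\leq-D+|\omega|$, so $D\leq\varrho/2$. Differentiating $(\xi-\pi(\xi))^\top\mathbf t=0$ shows that $\pi(\xi)$ moves along $\Gamma$ with speed
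\[
\frac{1+\omega^\top\mathbf t}{1-\mathbf k^\top(\xi-\pi(\xi))}\in\Big[\frac12,\frac52\Big].
\]
So each lap takes time $O(\ell^m)$. The first $\ell$ layers form one arc of length of order $\ell^m$, along which $\xi_1\leq-\ell$. The last $\ell$ layers form another, along which $\xi_1\geq\ell$. Finally set $s=\xi/\ell$ and $g(s)=V(\ell s)/\ell$. This keeps the Lipschitz constant and the time scale, and gives $w=\omega/\ell$.
\end{proof}

Let $\beta_m(\eta,T)$ be the infimum of those $\beta$ for which some model~\eqref{eq:gen}, with constants $L,R,\theta$, with $m$ recovery variables and any $p$, is $(\beta,\eta)$-agile with latency $T$.

\begin{theorem}[Optimal Trade-off]\label{thm:main}\ \\
Let $m\geq1$. Fix $L,R$ sufficiently large and $\theta$ sufficiently small, depending on $m$. There are $c_*,C_*>0$ such that, for all sufficiently small $\eta>0$ and sufficiently large $T$,
\[
c_*\leq\frac{\log\big(1/\beta_m(\eta,T)\big)}{\min\{T,\eta^{-m}\}}\leq C_* .
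\]
One opinion variable suffices to attain this order. For $m=1$, S-NOD with any fixed parameters satisfying~\eqref{eq:H} attains it by tuning only $\varepsilon$, with the class constants and $c_*$ then depending on those parameters.
\end{theorem}
\begin{proof}
The upper bound follows from~\eqref{eq:floor} and~\eqref{eq:time}, since $\log(1/\eta)=O(\eta^{-m})$.

For $m=1$, apply Thm.~\ref{thm:snod} with
\begin{equation}\label{eq:tune}
\varepsilon=\max\{\eta/\delta,\ C/T\}
\end{equation}
and $\beta=e^{-c/\varepsilon}$. The invariant box and the bounds on $A$, $B$ and $g$ are uniform in $\varepsilon\leq1$. By Remark~\ref{rem:class}, these models lie in one class with fixed $L$ and $R$.

For $m\geq2$, take $s$ from Lemma~\ref{lem:clock} and let
\[
\dot z=(s_1-z^2+\Delta)z+b,\qquad z(0)=1/2\geq\theta .
\]
Assume $\eta\leq\min\{1/4,c_0/\ell\}$. The interval $|z|\leq3$ is invariant, so $L$ and $R$ can be chosen independently of $\ell$. Let $\beta=\exp(-c_0\ell^m/4)$, let $b=\sigma\beta$ on $[t_0,\infty)$, and put $v=\sigma z$. Once $v\geq0$, it stays so. Furthermore,
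\[
\dot v\geq|v|/2+\beta
\]
both when $s_1\leq-1$ and $v\leq0$, and when $s_1\geq1$ and $0\leq v\leq1/2$. In the first case $v$ reaches $0$, and in the second it reaches $1/2$, within time $2\log(1+2/\beta)$. This is at most $c_0\ell^m$ for large $\ell$.

By Lemma~\ref{lem:clock}, $v\geq0$ after time $t_0+C_0\ell^m$, and $v\geq1/2$ somewhere in every later interval of length $C_0\ell^m$. So the model is $(\beta,\eta)$-agile with latency $2C_0\ell^m$. Choose $\ell=\lfloor\min\{c_0/\eta,(T/(2C_0))^{1/m}\}\rfloor$.
\end{proof}

Equation~\eqref{eq:tune} is a tuning rule: make recovery as slow as the drift in the recovery variable and the deadline allow. For $m\geq2$, the proof did not use that $t_0$ is a decision time. With two or more recovery variables, \eqref{eq:law} therefore also holds when the evidence may change at any time.

\section{Discussion}
Within the class~\eqref{eq:gen} and in the sense of Definition~\ref{def:agile}, a decision-maker that follows evidence much weaker than its own model error must repeatedly discard its opinion. Its sensitivity is set by how long it can reliably stay near neutrality, which is at most of order $\eta^{-m}$ for $m\geq1$. S-NOD achieves this order with two states. Adding opinion variables can improve only the constant in the exponent, whereas each added recovery variable raises the power of $1/\eta$ when the deadline permits.

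The results have limits. An offset or noise that enters like $b$ counts as evidence, so Thm.~\ref{thm:snod} applies to the total input. The proof of~\eqref{eq:floor} uses time-varying errors, and we do not claim that bound for constant parameter errors. The examples for $m\geq2$ have uniform Lipschitz bounds but no uniform bounds on higher derivatives, and imposing such bounds may lower the power $m$. The best constant in the exponent for $m\geq1$, and the best power of $\eta$ for $m=0$, remain open.

\end{document}
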